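\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Cu}{C_{\bu}}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{Invariant sensitivity indices for multivariate outputs:\\ a proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamboa, Janon, Klein and Lagnoux characterized their Sobol index for vector outputs by invariance under isometries. We obtain their theorem by taking a single expectation.

\medskip
\noindent\textbf{R\'esum\'e. Indices de sensibilit\'e invariants pour sorties multivari\'ees~: une preuve par moyennisation.}
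Gamboa, Janon, Klein et Lagnoux ont caract\'eris\'e leur indice de Sobol pour sorties vectorielles par l'invariance par isom\'etrie. Nous retrouvons leur th\'eor\`eme par un seul calcul d'esp\'erance.
\end{abstract}

\section{Introduction}

When the inputs of a model are uncertain, one would like to know which of them drive the fluctuations of the output. For a real output and independent random inputs, the usual answer is the \emph{Sobol index} \cite{sobol}: the share of the output variance that a given group of inputs explains.

For a vector output, variances become covariance matrices, and these must be turned into numbers before a share can be computed. Following the empirical work \cite{lamboni}, Gamboa, Janon, Klein and Lagnoux \cite{note} considered all the linear ways $V\mapsto\Tr(MV)$ of doing so. Their main result \cite[Proposition 3.1]{note} is that only one of the resulting indices is invariant under isometries of the output space, namely the ratio of traces. Their proof, which reappears in \cite[Proposition 3.2]{ejs}, is the only one we know. It makes $M$ symmetric, diagonalizes it by the spectral theorem, reduces to dimension two, and then excludes distinct eigenvalues by means of a test model.

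In this note, we prove the result without any of these four steps. Once its denominator is cleared, the invariance relation can be averaged over a random isometry, and $M$ then cancels. The averaging formula is classical; see \cite{bhatia} for identities of this kind. A version for signed permutations appears in \cite[Lemma 4.1]{ejs}, where it serves to construct a different index. Our contribution is the observation that such an average proves the uniqueness theorem, and proves it for each model separately.

Section \ref{s:def} gives the definitions and Section \ref{s:main} the proof, which relies on no outside result. Section \ref{s:est} is independent of it and gives a short derivation of the estimation result that is also stated in \cite{note}.

\section{Definitions and first properties}\label{s:def}

\subsection{Setting}

Let $X=(X_1,\ldots,X_p)$ have independent components. A \emph{model} is a measurable map $f:\R^p\to\R^k$ such that $Y=f(X)$ is square integrable, with positive-definite covariance matrix $\Sigma$. For $\bu\subset\{1,\ldots,p\}$, we write $X_{\bu}$ for the inputs indexed by $\bu$, $X_{\sim\bu}$ for the others, and $\Cu$ for the covariance matrix of $\E(Y\,|\,X_{\bu})$. An \emph{isometry} is a real $k\times k$ matrix $O$ with $O^tO=\Id_k$.

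\subsection{The generalized Sobol indices}

To a real $k\times k$ matrix $M$ with $\Tr(M\Sigma)\neq0$, the note \cite{note} attaches the index
\[
S^{\bu}(M;f)=\frac{\Tr(M\Cu)}{\Tr(M\Sigma)}.
\]
Replacing $f$ by $Of$ multiplies both $Y$ and $\E(Y\,|\,X_{\bu})$ by $O$. Hence, whenever the denominator is nonzero,
\begin{equation}\label{e:change}
S^{\bu}(M;Of)=\frac{\Tr(M\,O\Cu O^t)}{\Tr(M\,O\Sigma O^t)}.
\end{equation}

\subsection{The ratio of traces}

The choice $M=\Id_k$ gives
\[
S_{\bu}(f)=\frac{\Tr(\Cu)}{\Tr(\Sigma)}.
\]
Conjugation preserves the trace, so \eqref{e:change} shows that $S_{\bu}(Of)=S_{\bu}(f)$ for every isometry $O$.

\section{The ratio of traces is the only invariant choice}\label{s:main}

We turn to the converse. The last sentence of the following statement is \cite[Proposition 3.1]{note}.

\begin{proposition}\label{p:main}
Let $M$ be a real $k\times k$ matrix with $\Tr(MV)\neq0$ whenever $V$ is symmetric positive definite. Fix $f$ and $\bu$. If $S^{\bu}(M;Of)=S^{\bu}(M;f)$ for every isometry $O$, then $S^{\bu}(M;f)=S_{\bu}(f)$. In particular, if this invariance holds for all $f$ and $\bu$, then $S^{\bu}(M;\cdot)=S_{\bu}(\cdot)$ for all $\bu$.
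\end{proposition}

\begin{proof}
Index the coordinates by $\mathbb Z/k\mathbb Z$. Draw a shift $J\in\mathbb Z/k\mathbb Z$ and signs $\varepsilon_1,\ldots,\varepsilon_k\in\{-1,1\}$ uniformly and independently, and let $O$ be the isometry $(Oy)_i=\varepsilon_i\,y_{i+J}$. For any matrix $V$, the entry $(OVO^t)_{i,j}=\varepsilon_i\varepsilon_jV_{i+J,\,j+J}$ has mean $0$ if $i\neq j$, and mean $\Tr(V)/k$ if $i=j$. Thus $\E(OVO^t)=\frac1k\Tr(V)\,\Id_k$.

Put $s=S^{\bu}(M;f)$. By invariance and \eqref{e:change}, every value of $O$ satisfies
\[
\Tr(M\,O\Cu O^t)=s\,\Tr(M\,O\Sigma O^t).
\]
Taking expectations and multiplying by $k$, we get
\[
\Tr(M)\,\Tr(\Cu)=s\,\Tr(M)\,\Tr(\Sigma).
\]
Since $\Tr(M)=\Tr(M\,\Id_k)\neq0$, it follows that $s=S_{\bu}(f)$.
\end{proof}

\begin{remark}
The proof only needs $\Tr(M)\neq0$, together with the fact that $S^{\bu}(M;Of)$ is defined and constant as $O$ runs over the signed cyclic shifts. It therefore also covers the variant \cite[Proposition 3.2]{ejs}, stated for $M$ of full rank. Indeed, if the index is defined for every model, then $\Tr(M)\neq0$, because $\Tr(M)$ is the denominator of $S^{\bu}(M;\Sigma^{-1/2}f)$.
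\end{remark}

\begin{remark}
The argument in \cite{note}, where the inputs may be chosen freely, also shows that the symmetric part of $M$ is scalar. With the same freedom, this can be read off from Proposition \ref{p:main}. Take $k$ inputs of variance one, $\bu=\{1\}$, and for $f$ an isometry whose first column is a given unit vector $v$. Then $\Sigma=\Id_k$ and $\Cu=vv^t$, so $v^tMv=\Tr(M)/k$. As $v$ is arbitrary, $\frac12(M+M^t)=\frac1k\Tr(M)\,\Id_k$. The antisymmetric part of $M$ does not affect the indices and remains arbitrary.
\end{remark}

\section{Estimation of the ratio of traces}\label{s:est}

The note \cite{note} ends with the asymptotic normality and efficiency of a pick-freeze estimator of $S_{\bu}(f)$. These are proved by the Delta method in \cite[Propositions 5.2 and 5.3]{ejs}, following the scalar case \cite{janon}. We derive both from one algebraic identity.

Let $Y^{\bu}=f(X_{\bu},X'_{\sim\bu})$, where $X'_{\sim\bu}$ is a copy of $X_{\sim\bu}$ independent of $X$. Given $X_{\bu}$, the vectors $Y$ and $Y^{\bu}$ are independent and have the same law. So the law $P$ of $(Y,Y^{\bu})$ is exchangeable, and $\E\langle Y-\E Y,Y^{\bu}-\E Y\rangle=\Tr(\Cu)$. On $\R^k\times\R^k$, define
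\[
a(y,z)=\langle y,z\rangle,\qquad b(y,z)=\frac{\|y\|^2+\|z\|^2}{2},\qquad m(y,z)=\frac{y+z}{2}.
\]
For a law $Q$ with finite second moments, write $Q\varphi=\int\varphi\,dQ$ and
\[
\theta(Q)=\frac{Qa-\|Qm\|^2}{Qb-\|Qm\|^2},
\]
with $\theta(Q)=0$ if the denominator vanishes. Then $\theta(P)=S_{\bu}(f)$. The estimator of \cite{note} is $S_{\bu,N}(f)=\theta(P_N)$, where $P_N$ is the empirical law of $N$ independent copies of the pair $(Y,Y^{\bu})$.

As in \cite[Section 3.1]{klein}, regularity and efficiency in the model of exchangeable laws are understood along the paths $P_t=(1+tg)P$, $g\in G$. Here $G$ is the space of bounded measurable functions with $g(y,z)=g(z,y)$ and $Pg=0$. By truncation and recentering, its closure $\overline G$ in $L^2(P)$ contains every symmetric centered function of $L^2(P)$. We use the standard criterion \cite[Theorem 25.20 and Lemma 25.23]{vdv}: if some $\psi\in\overline G$ satisfies
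\begin{align}
\theta(P_t)-\theta(P)&=t\,P(\psi g)+o(t)\qquad\text{for all } g\in G,\label{e:path}\\
\theta(P_N)-\theta(P)&=P_N\psi+o_P(N^{-1/2}),\label{e:linear}
\end{align}
then $\theta(P_N)$ is asymptotically efficient. That is, it is regular with limit law $\mathcal N(0,P\psi^2)$, and the limit law of any regular estimator sequence is the convolution of this Gaussian law with a probability measure.

\begin{proposition}[{\cite[Proposition 4.1]{note}}]
If $\E\|Y\|^4<\infty$, then:
\begin{enumerate}
\item $\sqrt N\,(S_{\bu,N}(f)-S_{\bu}(f))$ has a centered Gaussian limit in distribution;
\item $S_{\bu,N}(f)$ is asymptotically efficient at $P$ in the model of exchangeable laws.
\end{enumerate}
\end{proposition}

\begin{proof}
The numerator and denominator of $\theta(Q)$ are the $Q$-integrals of $a$ and $b$ evaluated at $(y-Qm,z-Qm)$. A common translation of $y$ and $z$ leaves them unchanged, so we may assume $Pm=\E Y=0$. Put $s=S_{\bu}(f)$ and $\psi=(a-sb)/\Tr(\Sigma)$. This function is symmetric and square integrable. It is centered because $Pa=\Tr(\Cu)$ and $Pb=\Tr(\Sigma)$. Hence $\psi\in\overline G$. Whenever the denominator is nonzero,
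\[
\theta(Q)-s=\frac{\Tr(\Sigma)\,Q\psi-(1-s)\|Qm\|^2}{Qb-\|Qm\|^2}.
\]

For $Q=P_N$, the denominator tends almost surely to $\Tr(\Sigma)>0$, while $P_N\psi$ and $P_Nm$ are $O_P(N^{-1/2})$. This gives \eqref{e:linear}, and the central limit theorem gives the first point, with variance $P\psi^2$.

For $Q=P_t$, the denominator tends to $\Tr(\Sigma)$ as $t\to0$, while $P_t\psi=t\,P(\psi g)$ and $P_tm=t\,P(mg)$. This gives \eqref{e:path}, and the second point follows.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bhatia}
R. Bhatia, Pinching, trimming, truncating, and averaging of matrices, \emph{Amer. Math. Monthly} 107 (2000), 602--608.

\bibitem{note}
F. Gamboa, A. Janon, T. Klein, A. Lagnoux, Sensitivity indices for multivariate outputs, \emph{C. R. Math. Acad. Sci. Paris} 351 (2013), 307--310. Numbering as in arXiv:1303.3574.

\bibitem{ejs}
F. Gamboa, A. Janon, T. Klein, A. Lagnoux, Sensitivity analysis for multidimensional and functional outputs, \emph{Electron. J. Stat.} 8 (2014), 575--603. Numbering as in arXiv:1311.1797.

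\bibitem{janon}
A. Janon, T. Klein, A. Lagnoux, M. Nodet, C. Prieur, Asymptotic normality and efficiency of two Sobol index estimators, \emph{ESAIM Probab. Stat.} 18 (2014), 342--364.

\bibitem{klein}
T. Klein, A. Lagnoux, T. M. N. Nguyen, P. Rochet, Efficient influence functions for Sobol' indices under two designs of experiments, arXiv:2407.15468, version of July 2024.

\bibitem{lamboni}
M. Lamboni, H. Monod, D. Makowski, Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models, \emph{Reliab. Eng. Syst. Saf.} 96 (2011), 450--459.

\bibitem{sobol}
I. M. Sobol, Sensitivity estimates for nonlinear mathematical models, \emph{Math. Modeling Comput. Experiment} 1 (1993), 407--414.

\bibitem{vdv}
A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
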